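\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}

\title{An Elementary Proof of the Overfitting Conjecture\\
for Linear Neural Networks with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Chitour, Liao and
Couillet: from almost every initialization, the gradient flow of a linear
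network with one hidden layer converges to a global minimum of the square loss.
Earlier proofs obtain a limit point from {\L}ojasiewicz's theorem and then
exclude saddle limits by invariant manifold theory. We use neither. We show that
the Morse index of the loss is locally constant on the critical set, and deduce
from one differential inequality that almost no trajectory approaches the set of
saddles. The proof needs only linear algebra, basic facts on differential
equations and Fubini's theorem. The singular values and the critical values need
not be distinct, and the data need not be whitened.
\end{abstract}

\section{Introduction}

Linear neural networks are a standard test case for understanding why gradient
methods succeed on non-convex training problems. Their landscape is well
understood. Baldi and Hornik \cite{BH} described the critical points for one
hidden layer, and Kawaguchi \cite{Kaw} showed that local minima are global at
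any depth and that, with one hidden layer, every saddle has a direction of
negative curvature. Passing from the landscape to the trajectories takes further
work, because the saddles form continua along which a trajectory could in
principle drift forever.

Chitour, Liao and Couillet \cite{CLC} conjectured that almost every trajectory
of the gradient flow converges to a global minimum. They called this the
\emph{overfitting conjecture} (OVF) and proved it for one hidden layer and
generic data. They first obtain convergence from {\L}ojasiewicz's theorem
\cite{Loj}. They then stratify the saddles into manifolds, identify the tangent
spaces with the kernels of the Hessian, and apply the theory of normal
hyperbolicity. The simplest proof known to us is that of Bah, Rauhut, Terstiege
and Westdickenberg \cite[Theorems~5 and~39(b)]{BRTW}, which allows more general
targets and widths. It keeps {\L}ojasiewicz's theorem and excludes saddle limits
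by the method of \cite{Lee,PP}, which rests on the center-stable manifold
theorem. In that method the second tool needs the first, since it excludes
convergence to a saddle \emph{point} but not approach to a \emph{set} of saddles
(see the discussion in \cite{Moon}, and \cite{HLZ} for saddle submanifolds).
Direct arguments based on conservation laws give explicit rates
\cite{MTVM,ZP}, but under conditions on the initialization that can fail on an
open set when the hidden layer is narrow.

\medskip

Here we treat the set of saddles directly, and both tools become unnecessary.
For two trajectories with difference $\delta$, consider
\[
  q=\langle\delta,\dot\delta\rangle-\lambda\|\delta\|^2,
\]
where $-\lambda$ lies between zero and the negative eigenvalues of the Hessian.
Near a compact set of saddles both trajectories are slow, so $q>0$ forces them
to be close to each other, wherever they may be drifting. A short computation
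then gives $\dot q\ge2\lambda q$. As $q$ is bounded, two trajectories that stay
near the set must have $q\le0$. They therefore cannot differ by a small step in
a direction of negative curvature, and Fubini's theorem shows that their initial
points form a null set. A suitable $\lambda$ exists because the number of
negative eigenvalues is locally constant on the critical set.

The contribution is this proof; almost everywhere convergence under our
assumptions is already contained in \cite{BRTW}. Several ingredients have
well-known origins. The conservation law that bounds the trajectories is that of
\cite{Saxe,ACH,DHL,CLC}. Splitting the Hessian into small quadratic forms is
also the approach of \cite{CLC}, and related computations of its index and
spectrum appear in \cite{TKB,VLR}. Comparing two solutions by means of a cone
and a spectral gap is classical in the theory of stable and inertial manifolds
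(see, e.g., \cite{MPS}), and the derivative of $q$ is computed as in the
logarithmic convexity method of Agmon and Nirenberg \cite{AN}.

\medskip

\emph{Structure of the paper}. Section~\ref{sec:model} presents the model, two
basic estimates and the theorem. Section~\ref{sec:crit} shows that the index is
locally constant. Section~\ref{sec:proof} compares two trajectories and
completes the proof.

\medskip

\emph{Notations}: Vectors, matrices and tuples of matrices carry the Euclidean
(Frobenius) inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The
operator norm is $\|\cdot\|_{\rm op}$, and a dot is a time derivative. The
\emph{index} $\ind$ of a quadratic form is its number of negative eigenvalues,
and the index of a critical point is that of its Hessian. Null sets are those of
Lebesgue measure zero.

\section{System Model and Main Result}\label{sec:model}

\subsection{Problem Setup}

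Let $X\in\R^{d_x\times m}$ be the data and $Y\in\R^{d_y\times m}$ the targets. A
network with $H=1$ hidden layer has weights $W=(A,B)$, where
$B\in\R^{d_1\times d_x}$ is the first layer and $A\in\R^{d_y\times d_1}$ the
second. Its residual and loss are
\[
  M=Y-ABX,\qquad L(W)=\tfrac12\|M\|^2 .
\]
The following assumptions are in force throughout.

\begin{assumption}[Width]\label{ass:width}
$d_1\ge d_y$.
\end{assumption}

\begin{assumption}[Rank]\label{ass:rank}
$\rank X=d_x$ and $\rank YX^\T=d_y$.
\end{assumption}

\begin{definition}[GDD]
The gradient descent dynamics is the equation $\dot W=-\nabla L(W)$, that is,
\begin{equation}\label{eq:gdd}
  \dot A=MX^\T B^\T,\qquad \dot B=A^\T MX^\T .
\end{equation}
Its set of equilibria is denoted by $\Crit(L)$.
\end{definition}

Let the columns of $V$ be an orthonormal basis of the row space of $X$.
Replacing $(X,Y)$ by $(XV,YV)$ changes $L$ by a constant and so does not affect
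the flow. Hence we assume from now on that
\begin{center}
$X$ is square and invertible, and $Y$ has rank $d_y$.
\end{center}
By Assumption~\ref{ass:width}, the minimum of $L$ is then zero.

\begin{remark}
Our assumptions follow from Assumptions~1--3 of \cite{CLC}. The reduced system
for which the theorem is stated there is the case of \eqref{eq:gdd} in which
$X=I$ and $Y=[\,S_Y\ \ 0\,]$, with $S_Y$ diagonal and positive definite. We do
not need the further hypotheses of \cite{CLC} that the singular values and the
critical values are distinct.
\end{remark}

\subsection{Convergence Analysis}

Along a trajectory $\dot L=-\|\dot W\|^2$, so the loss decreases to a limit
$L_\infty\ge0$.

\begin{lemma}[Boundedness]\label{lem:bounded}
Every trajectory is defined and bounded on $[0,\infty)$, and its accumulation
points as $t\to\infty$ are critical.
\end{lemma}

\begin{proof}
By \eqref{eq:gdd}, $A^\T\dot A=\dot BB^\T$. Adding the transpose shows that
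$C=A^\T A-BB^\T$ is constant. Expanding $\|C\|^2$ gives
\[
  \|A^\T A\|^2+\|BB^\T\|^2=\|C\|^2+2\|AB\|^2 .
\]
The product $AB=(Y-M)X^{-1}$ is bounded because $L$ decreases. So $W$ is
bounded, and exists for all $t\ge0$. Finally, $\dot W$ is Lipschitz in $t$ and
$\int_0^\infty\|\dot W\|^2dt\le L(W(0))$, whence $\nabla L(W)=-\dot W\to0$.
\end{proof}

\begin{lemma}[Convergence at Zero Loss]\label{lem:zero}
A trajectory with $L_\infty=0$ converges exponentially fast to a global minimum.
\end{lemma}

\begin{proof}
The matrix $(BX)^\T A^\T$ tends to the injective matrix $Y^\T$, and $BX$ is
bounded. So for large $t$ the quantity $\|A^\T u\|$ is bounded away from zero,
uniformly over unit vectors $u$. Since $X$ is invertible, there is $c>0$ such
that $\|\dot B\|\ge c\|M\|$, and hence $\dot L\le-2c^2L$, for large $t$. Thus
$M$ decays exponentially, and by \eqref{eq:gdd} so does $\dot W$.
\end{proof}

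\subsection{Main Result}

\begin{theorem}[(OVF) for One Hidden Layer]\label{thm:main}
Under Assumptions~\ref{ass:width} and~\ref{ass:rank}, for almost every initial
condition the solution of \eqref{eq:gdd} converges to a global minimum of $L$,
and does so exponentially fast.
\end{theorem}

By Lemma~\ref{lem:zero}, it remains to show that $L_\infty>0$ occurs only on a
null set.

\section{Study of the Index at Critical Points}\label{sec:crit}

We need only the following information on the landscape.

\begin{proposition}[Locally Constant Index]\label{prop:index}
The index is locally constant on $\Crit(L)$, and it is positive at every
critical point with $L>0$.
\end{proposition}

\begin{proof}
The invertible linear change of variables $(A,B)\mapsto(A,BX)$ preserves
critical points and their indices, so we may take $X=I$. Put $P=AB$, so that
$Y=P+M$. The critical points are given by
\begin{equation}\label{eq:crit}
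  A^\T M=0,\qquad MB^\T=0 .
\end{equation}

\emph{Singular values.} By \eqref{eq:crit}, $P^\T M=0$ and $MP^\T=0$: the
matrices $P$ and $M$ have orthogonal column spaces and orthogonal row spaces.
Their reduced singular value decompositions therefore add up to one of $Y$. So
on $\Crit(L)$ the ordered singular values of $P$ and of $M$ take finitely many
values. Being continuous, they are locally constant.

\emph{The Hessian.} Fix a critical point and a reduced singular value
decomposition $M=\sum_{i=1}^k\sigma_iu_iv_i^\T$, with $\sigma_i>0$. By
\eqref{eq:crit}, $u_i^\T A=0$ and $Bv_i=0$. Expanding $L(A+\alpha,B+\beta)$
shows that the Hessian is the form
\[
  \mathcal H(\alpha,\beta)=\|\alpha B+A\beta\|^2-2\langle M,\alpha\beta\rangle .
\]
Write, uniquely, $\alpha=\alpha_0+\sum_iu_ia_i^\T$ and
$\beta=\beta_0+\sum_ib_iv_i^\T$, where $a_i,b_i\in\R^{d_1}$ and
$u_i^\T\alpha_0=0$, $\beta_0v_i=0$ for all $i$. The $2k+1$ terms of
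\[
  \alpha B+A\beta=(\alpha_0B+A\beta_0)+\sum_iu_i(B^\T a_i)^\T+\sum_i(Ab_i)v_i^\T
\]
are pairwise orthogonal. Hence
\[
  \mathcal H=\|\alpha_0B+A\beta_0\|^2+\sum_{i=1}^kQ_{\sigma_i}(a_i,b_i),
  \qquad
  Q_\sigma(a,b)=\|B^\T a\|^2+\|Ab\|^2-2\sigma\langle a,b\rangle ,
\]
and consequently
\begin{equation}\label{eq:index}
  \ind\mathcal H=\sum_{i=1}^k\ind Q_{\sigma_i}.
\end{equation}

\emph{The index.} For fixed $\sigma>0$, the kernel of $Q_\sigma$ is given by
$BB^\T a=\sigma b$ and $A^\T Ab=\sigma a$. Eliminating $b$ identifies it with
the $\sigma^2$-eigenspace of $A^\T(ABB^\T)$. Since $\sigma\ne0$, this has the
same dimension as the $\sigma^2$-eigenspace of $(ABB^\T)A^\T=PP^\T$. So
$Q_\sigma$, which depends continuously on $(A,B)$, has locally constant rank on
$\Crit(L)$, and therefore locally constant index. As $k$ and the $\sigma_i$ are
locally constant too, the first claim follows from \eqref{eq:index}.

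If $L>0$, then $k\ge1$, and $u_1^\T A=0$ gives $\rank A<d_y\le d_1$. For a unit
vector $e\in\ker A$ and small $s>0$ we get
$Q_{\sigma_1}(se,e)=s^2\|B^\T e\|^2-2\sigma_1s<0$, which proves the second
claim.
\end{proof}

\section{Proof of (OVF) in the Case $H=1$}\label{sec:proof}

\subsection{Comparison of Two Trajectories}

The next statement holds for any gradient flow. The set $\Omega$ need not be a
manifold, and the trajectories need not converge.

\begin{proposition}[Avoidance of a Set of Saddles]\label{prop:avoid}
Let $f:\R^N\to\R$ be of class $C^3$, and let $\Omega$ be a nonempty compact set
of critical points on which the index is positive and locally constant. Then the
initial points of the solutions of $\dot x=-\nabla f(x)$ on $[0,\infty)$ with
$\dist(x(t),\Omega)\to0$ form a null set.
\end{proposition}

\begin{proof}
\emph{Constants.} Since the index is locally constant, the largest negative
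eigenvalue of $\nabla^2f$ is continuous on $\Omega$, hence at most $-2\lambda$
for some $\lambda>0$. For $z\in\Omega$, the matrix $\lambda I+\nabla^2f(z)$ thus
has no eigenvalue in $(-\lambda,\lambda)$, and it has a unit eigenvector $e_z$
with eigenvalue at most $-\lambda$. Let $K>0$ be a Lipschitz constant for
$\nabla^2f$, in operator norm, on a ball containing all points within distance
$1$ of $\Omega$. Set
\[
  \rho=\min\Big(1,\frac{\lambda}{2K}\Big),\qquad
  \varepsilon=\frac{\lambda\rho}4,\qquad
  U=\{x:\ \dist(x,\Omega)\le\rho/2,\ \|\nabla f(x)\|\le\varepsilon\}.
\]
Then $U$ is a compact neighborhood of $\Omega$. Let $E$ be the set of points
whose forward trajectory stays in $U$. It is compact, by continuous dependence
on initial conditions.

For two points $x,y$, put $\delta=x-y$ and
$G=\lambda I+\int_0^1\nabla^2f(y+s\delta)\,ds$, and define
\begin{equation}\label{eq:q}
  q(x,y)=-\langle\delta,G\delta\rangle
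        =-\langle\delta,\nabla f(x)-\nabla f(y)\rangle-\lambda\|\delta\|^2 .
\end{equation}
Let $D_z$ be the closed ball of radius $\rho$ about $z\in\Omega$. If
$x,y\in D_z$, then $G$ is within $K\rho\le\lambda/2$ of
$\lambda I+\nabla^2f(z)$ in operator norm, so
\begin{equation}\label{eq:gap}
  \|G\delta\|\ge\tfrac\lambda2\|\delta\|
  \qquad\text{and}\qquad \langle e_z,Ge_z\rangle<0 .
\end{equation}

\emph{We claim that $q\le0$ on $E\times E$.} Let $x(t),y(t)$ be two trajectories
that stay in $U$. Since $G$ is symmetric and $\dot\delta=\lambda\delta-G\delta$,
\begin{equation}\label{eq:key}
  \dot q=2\lambda q+2\|G\delta\|^2-\langle\delta,\dot G\delta\rangle .
\end{equation}
Each point $y+s\delta$, $0\le s\le1$, moves with speed at most $\varepsilon$, so
$\|\dot G\|_{\rm op}\le K\varepsilon\le\lambda^2/8$. At any time when $q>0$, the
last expression in \eqref{eq:q} gives $\|\delta\|<2\varepsilon/\lambda=\rho/2$.
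Then $x$ and $y$ lie in a common ball $D_z$, and \eqref{eq:gap} and
\eqref{eq:key} yield $\dot q\ge2\lambda q$. If $q$ were positive at time $0$, it
would therefore stay positive and grow exponentially. This is impossible because
$q$ is bounded on $U\times U$, and the claim follows.

\emph{Measure.} If two distinct points of $D_z$ differ by a multiple of $e_z$,
then $q>0$ by \eqref{eq:gap}. So every line parallel to $e_z$ meets the compact
set $E\cap D_z$ at most once, and this set is null by Fubini's theorem. Finitely
many balls $D_z$ cover $U$, so $E$ is null. Finally, a trajectory with
$\dist(x(t),\Omega)\to0$ satisfies $x(n)\in E$ for some integer $n\ge0$. The
time-$n$ map of the flow is a diffeomorphism between open sets, so the preimage
of $E$ under it is null, and so is the union of these preimages.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For each integer $j\ge1$, consider the compact set
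\[
  \Omega_j=\{W\in\Crit(L):\ \|W\|\le j,\ L(W)\ge1/j\}.
\]
By Lemma~\ref{lem:bounded}, a trajectory with $L_\infty>0$ is bounded and has
all its accumulation points in some $\Omega_j$. Hence
$\dist(W(t),\Omega_j)\to0$. By Propositions~\ref{prop:index}
and~\ref{prop:avoid}, for each $j$ this happens only on a null set of initial
conditions. So $L_\infty=0$ almost everywhere, and Lemma~\ref{lem:zero}
finishes the proof. \qed

\begin{remark}[Arbitrary Depth]
It is also shown in \cite{CLC} that, at any depth, every trajectory converges to
a critical point. We did not need this, but its proof can be shortened as well.
Let $L=\frac12\|Y-W_{H+1}\cdots W_1X\|^2$ with $X$ invertible. As in
Lemma~\ref{lem:bounded}, the product of the weights is bounded, and
$W_{j+1}^\T\dot W_{j+1}=\dot W_jW_j^\T$ shows that
$W_{j+1}^\T W_{j+1}-W_jW_j^\T$ is constant. If $\|W(t_n)\|\to\infty$, a
subsequence of $W(t_n)/\|W(t_n)\|$ tends to a tuple $Z$ of norm one with
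$\Pi:=Z_{H+1}\cdots Z_1=0$ and $Z_{j+1}^\T Z_{j+1}=Z_jZ_j^\T$ for $1\le j\le H$.
The latter relations give $\Pi\Pi^\T=(Z_{H+1}Z_{H+1}^\T)^{H+1}$ and
$\|Z_1\|=\dots=\|Z_{H+1}\|$. Hence $Z=0$, a contradiction. For this statement
one then concludes, as in \cite{CLC}, with {\L}ojasiewicz's theorem \cite{Loj}:
a bounded gradient trajectory of a real analytic function converges to a
critical point.
\end{remark}

\section{Conclusion}

For one hidden layer, (OVF) follows from the boundedness of the trajectories,
the local constancy of the index and the identity \eqref{eq:key}. Convergence to
a point has to be established only at zero loss, where a direct estimate
suffices. Deeper networks have saddles of index zero \cite{Kaw}, to which
Proposition~\ref{prop:avoid} does not apply, and we make no claim about (OVF)
for $H\ge2$.

\begin{thebibliography}{99}\small

\bibitem{AN} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for
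solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl.
Math.} 20, 1967.

\bibitem{ACH} S.~Arora, N.~Cohen and E.~Hazan. On the optimization of deep
networks: implicit acceleration by overparameterization. \emph{ICML}, 2018.

\bibitem{BRTW} B.~Bah, H.~Rauhut, U.~Terstiege and M.~Westdickenberg. Learning
deep linear neural networks: Riemannian gradient flows and convergence to global
minimizers. \emph{Inf. Inference} 11(1):307--353, 2022. Numbering as in
arXiv:1910.05505.

\bibitem{BH} P.~Baldi and K.~Hornik. Neural networks and principal component
analysis: learning from examples without local minima. \emph{Neural Networks} 2,
1989.

\bibitem{CLC} Y.~Chitour, Z.~Liao and R.~Couillet. A geometric approach of
gradient descent algorithms in linear neural networks. arXiv:1811.03568.

\bibitem{DHL} S.~S.~Du, W.~Hu and J.~D.~Lee. Algorithmic regularization in
learning deep homogeneous models: layers are automatically balanced.
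\emph{NeurIPS}, 2018.

\bibitem{HLZ} T.~Y.~Hou, Z.~Li and Z.~Zhang. Analysis of asymptotic escape of
strict saddle sets in manifold optimization. \emph{SIAM J. Math. Data Sci.} 2,
2020.

\bibitem{Kaw} K.~Kawaguchi. Deep learning without poor local minima.
\emph{NeurIPS}, 2016.

\bibitem{Lee} J.~D.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I.~Jordan
and B.~Recht. First-order methods almost always avoid strict saddle points.
\emph{Math. Program.} 176, 2019.

\bibitem{Loj} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction
analytique. \emph{Seminari di Geometria}, Bologna, 1982--1983.

\bibitem{MPS} J.~Mallet-Paret and G.~R.~Sell. Inertial manifolds for reaction
diffusion equations in higher space dimensions. \emph{J. Amer. Math. Soc.} 1,
1988.

\bibitem{MTVM} H.~Min, S.~Tarmoun, R.~Vidal and E.~Mallada. On the explicit role
of initialization on the convergence and implicit bias of overparametrized
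linear networks. \emph{ICML}, 2021.

\bibitem{Moon} J.~Moon. State-dependent Lyapunov analysis of rank-1 matrix
factorization. arXiv:2604.26993.

\bibitem{PP} I.~Panageas and G.~Piliouras. Gradient descent only converges to
minimizers: non-isolated critical points and invariant regions. \emph{ITCS},
2017.

\bibitem{Saxe} A.~M.~Saxe, J.~L.~McClelland and S.~Ganguli. Exact solutions to
the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR},
2014.

\bibitem{TKB} M.~Trager, K.~Kohn and J.~Bruna. Pure and spurious critical
points: a geometric study of linear networks. arXiv:1910.01671.

\bibitem{VLR} H.~Valavi, S.~Liu and P.~J.~Ramadge. The landscape of matrix
factorization revisited. arXiv:2002.12795.

\bibitem{ZP} S.~Zhang and G.~Peyr\'e. Global exponential convergence of
two-layer linear network training. arXiv:2610.09356.

\end{thebibliography}
\end{document}
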